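# On the Bhattacharyya risk of estimates for independent observations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a parameter set $\Theta$ and independent observations $X=(X_\ell;\ \ell\in L)$, where $X_\ell$ has law $P_{\theta,\ell}$ and $X$ has the product law $P_\theta$. Parameters with the same law are identified. Put

$$h_\ell^2(s,t)=\tfrac12\int\big(\sqrt{dP_{s,\ell}}-\sqrt{dP_{t,\ell}}\big)^2,\qquad H^2=\sum_\ell h_\ell^2 ,$$

$$w_\ell=-\log(1-h_\ell^2),\qquad W(s,t)=\sum_\ell w_\ell(s,t)=-\log\int\sqrt{dP_s\,dP_t}.$$

Logarithms are natural, estimates take values in $\Theta$ and may be randomized, and $K$ is a universal constant whose value may change from line to line. The dimension $D\ge1$ enters through one of two conditions.

**Assumption 1.** *For every $d\ge1$, each subset of $\Theta$ of $H$-diameter at most $2d$ is a union of at most $2^D$ sets of $H$-diameter at most $d$.*

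**Assumption 2.** *The same holds for every $d>0$.*

Le Cam [10] imposed this condition for $d\ge1/125$, and discussed Assumption 2 in his Section 5. He obtained estimates with $E_\theta H^2(\hat\theta,\theta)\le KD\log(1+D)$, and with risk $KD$ for identically distributed observations. The work of Birgé [4, 5] removed the logarithm in general; see also [11, Chapter 16]. The $\rho$-estimators of Baraud, Birgé and Sart [2] reach further models, still for the loss $H^2$. For that loss the order $D$ is optimal, as Gaussian shifts show.

The loss $H^2$ is weak, however. It may equal 1 for mutually singular laws. For this reason Section 6 of [10] asks for risk bounds for the Bhattacharyya distance $W\ge H^2$, and explains why the method of tests fails to give them. Bounds for $W$ are familiar for minimum description length estimates and tempered posteriors [3, 6, 13], but they involve Kullback–Leibler approximation terms, which a Hellinger dimension does not control. We know of no earlier solution of Le Cam's problem.

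We solve it here for a whole scale of losses. Let $\mathcal F$ be the class of nondecreasing concave functions $\varphi$ with $\varphi(w)=w$ on $[0,1]$, extended to $w=\infty$ by continuity. Write

$$W_\varphi=\sum_\ell\varphi(w_\ell),\qquad I_\varphi(D)=\int_1^D\frac{\varphi(w)}{w^2}\,dw .$$

The smallest of these losses is equivalent to $H^2$, and the largest is $W$. Suppose that Assumption 2 holds and that $\Theta$ is finite, or complete for a finite-valued $H$. We show that one estimate satisfies

$$E_\theta W_\varphi(\hat\theta,\theta)\le \frac D2\,I_\varphi(D)+KD\qquad\text{for all }\theta\in\Theta,\ \varphi\in\mathcal F. \tag{1}$$

For each $D$ we also construct one experiment in which the reverse inequality, with $-KD$ in place of $KD$, holds for the minimax risk of every $W_\varphi$. Two consequences follow.

* Birgé's bound $KD$ extends, with a constant depending on $\varphi$, to $W_\varphi$ exactly when $\int_1^\infty\varphi(w)w^{-2}dw<\infty$. This includes functions that grow like $w/\log^2w$, for which $W_\varphi/H^2$ is unbounded.
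* For $W$ itself, the worst minimax risk is $\frac12D\log D+O(D)$. Thus Le Cam's bound holds for the loss that he asked about, and for that loss his logarithm is necessary. For identically distributed observations the logarithm disappears.

Under Assumption 1 alone, (1) holds with each $w_\ell$ replaced by $\min(w_\ell,D)$, and an example shows that some cap is needed. Section 5 says in what sense the bounds extend to arbitrary $\Theta$. Section 7 drops independence altogether. Under a covering condition on the balls of $W$, the worst minimax risk is then $\frac12D\log(D\log(eD))+O(D)$.

As in [10], the minimax theorem reduces the problem to priors of finite support. Tests serve only for a first localization, which follows Birgé. The rest is an analysis of one draw from the posterior. It uses two standard tools: the exchangeability of that draw with the true parameter, and the square-root likelihood ratio bound employed in [3]. The main new step is Proposition 1. The estimates are not explicit, and we make no attempt to optimize $K$.

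## 2. Description of the sampling scheme.

In Sections 2 to 4 the sets $\Theta$ and $L$ are finite. Let $p_{t,\ell}$ be a density of $P_{t,\ell}$ with respect to a measure not depending on $t$. For $A\subset L$, write

$$p_{t,A}(x)=\prod_{\ell\in A}p_{t,\ell}(x_\ell),\qquad p_t=p_{t,L},\qquad W(s,t;A)=\sum_{\ell\in A}w_\ell(s,t).$$

We use two elementary inequalities for densities $p,q$ at Hellinger distance $h$:

$$\int_{\{p>4q\}}p\le8h^2,\qquad \int_{\{q\ge p\}}p\le\int\sqrt{pq}. \tag{2}$$

The first holds because $p<4(\sqrt p-\sqrt q)^2$ wherever $p>4q$.

Fix a prior $\pi$. Draw $\theta$ from $\pi$ and $X$ from $P_\theta$, and then draw $\tau$ from the posterior $\pi(\cdot\mid X)$. Denote the joint law by $\mathbb P$ and its expectation by $\mathbb E$. The triples $(\theta,\tau,X)$ and $(\tau,\theta,X)$ have the same law.

An *$\varepsilon$-net* is a maximal subset of $\Theta$ whose mutual distances exceed $\varepsilon$. Take an $\varepsilon$-net $S$ for $H$, and let $c(t)$ be a point of $S$ nearest to $t$, so that $H(t,c(t))\le\varepsilon$. The coordinates on which $c(t)$ represents $t$ badly form the set

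$$B(t,x)=\big\{\ell:\ p_{t,\ell}(x_\ell)>4p_{c(t),\ell}(x_\ell)\ \text{ or }\ h_\ell(t,c(t))>\tfrac14\big\}.$$

Under $P_t$, the cardinality $|B(t,X)|$ is a sum of independent indicators. By (2), the $\ell$-th has mean at most $16h_\ell^2(t,c(t))$. Therefore

$$\operatorname{Var}_t|B(t,X)|\le E_t|B(t,X)|\le16\varepsilon^2. \tag{3}$$

Put $B=B(\theta,X)\cup B(\tau,X)$. Outside this set, the loss is governed by the size of the net, however large $\Theta$ may be.

**Proposition 1.** *Let $r\ge\varepsilon$, and suppose that no ball of radius $2r$ contains more than $N$ points of $S$. Then, for every $y\ge0$,*

$$\mathbb P\big\{H(\theta,\tau)\le r,\ \ W(\theta,\tau;L\setminus B)>\log N+413r^2+2y\big\}\le4e^{-y}.$$

*Proof.* For $u,v\in S$, let $M(u,v)=\{\ell:h_\ell(u,v)>1/4\}$. This set has at most $16H^2(u,v)$ elements. Define

$$A^*=M(c(\theta),c(\tau))\setminus B .$$

If $\ell\notin A^*\cup B$, then $h_\ell(\theta,\tau)\le3/4$, and so $w_\ell\le h_\ell^2/(1-h_\ell^2)\le3h_\ell^2$. Hence

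$$W(\theta,\tau;L\setminus B)\le W(\theta,\tau;A^*)+3H^2(\theta,\tau).$$

Set $z=\log N+410r^2+2y$. It is enough to show that

$$F=\{H(\theta,\tau)\le r,\ W(\theta,\tau;A^*)>z\}$$

has probability at most $4e^{-y}$. Both $A^*$ and $F$ are unchanged when $\theta$ and $\tau$ are exchanged. Thus

$$\mathbb P(F)\le2\,\mathbb P(F'),\qquad F'=F\cap\{p_{\tau,A^*}(X)\ge p_{\theta,A^*}(X)\}. \tag{4}$$

We next compare the posterior with a kernel that ignores the coordinates in $A^*$. Raise each density to

$$\tilde p_{t,\ell}=\max\big(p_{t,\ell},\ \tfrac14p_{c(t),\ell}\big),$$

and define the products $\tilde p_{t,A}$ as before. By (2), $\int\tilde p_{t,\ell}\le1+2h_\ell^2(t,c(t))$. Consequently $\int\tilde p_{t,L}\le e^{2\varepsilon^2}$. For $u\in S$, let

$$f_u=\sum_{t:\,c(t)=u}\pi(t)p_t,\qquad \tilde f_{u,A}=\sum_{t:\,c(t)=u}\pi(t)\tilde p_{t,A}.$$

The joint density of $(c(\tau),X)$ is $f_u(x)$. Therefore the event

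$$G=\big\{\tilde f_{c(\tau),L}(X)\le e^{2\varepsilon^2+y}f_{c(\tau)}(X)\big\}$$

satisfies

$$\mathbb P(G^c)\le e^{-2\varepsilon^2-y}\sum_u\int\tilde f_{u,L}\le e^{-y}. \tag{5}$$

Define $\kappa_{u,A}(t\mid x)=\pi(t)\tilde p_{t,L\setminus A}(x)/\tilde f_{u,L\setminus A}(x)$, with the value 0 when the denominator vanishes. This function does not depend on the coordinates in $A$. Its sum over $\{t:c(t)=u\}$ is at most 1.

Take $t$ and $x$ with $\pi(t)p_t(x)>0$, and put $u=c(t)$. Suppose that $\tilde f_{u,L}(x)\le e^{2\varepsilon^2+y}f_u(x)$, and let $A$ be any set disjoint from $B(t,x)$. At the point $x$ we have

$$p_t\le4^{|A|}p_{u,A}\,\tilde p_{t,L\setminus A},\qquad \tilde f_{u,L}\ge4^{-|A|}p_{u,A}\,\tilde f_{u,L\setminus A}.$$

The first inequality shows that $p_{u,A}(x)>0$, so this factor can be cancelled:

$$\pi(t\mid x)\le\frac{\pi(t)p_t(x)}{f_u(x)}\le e^{2\varepsilon^2+y}\,16^{|A|}\,\kappa_{u,A}(t\mid x). \tag{6}$$

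Now condition on $\theta=s$. Split $F'\cap G$ according to the values $u$ of $c(\tau)$, $A$ of $A^*$ and $t$ of $\tau$. By (6),

$$\mathbb P(F'\cap G\mid\theta=s)\le e^{2\varepsilon^2+y}\sum_u\sum_A16^{|A|}\sum_tE_s\big[\kappa_{u,A}(t\mid X)\,\mathbf 1\{p_{t,A}(X)\ge p_{s,A}(X)\}\big].$$

Here $u$ runs over the points of $S$ with $H(s,u)\le2r$, and $A$ over the subsets of $M(c(s),u)$. The index $t$ satisfies $c(t)=u$ and $W(s,t;A)>z$.

Under $P_s$ the two factors in the expectation are independent. By (2), the indicator has mean at most $e^{-W(s,t;A)}\le e^{-z}$. The sum over $t$ is therefore at most $e^{-z}$. Also $H(c(s),u)\le3r$, so that

$$\sum_A16^{|A|}=17^{|M(c(s),u)|}\le17^{144r^2}\le e^{408r^2}.$$

It follows that $\mathbb P(F'\cap G)\le Ne^{410r^2+y-z}=e^{-y}$. Together with (4) and (5), this gives the result. ∎

## 3. Application to experiments of dimension D.

Repeated halving shows that, for $r\ge\varepsilon$, a set of diameter at most $r$ is covered by at most $(2r/\varepsilon)^D$ sets of diameter at most $\varepsilon$. This holds for $\varepsilon\ge1$ under Assumption 1, and for all $\varepsilon>0$ under Assumption 2. In this section and the next we use only the weaker statement

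(∗) *for those $\varepsilon$ and all $r\ge\varepsilon$, a set of diameter at most $r$ is covered by at most $(4r/\varepsilon)^D$ sets of diameter at most $\varepsilon$.*

In particular, a ball of radius $r\ge\varepsilon$ contains at most $(8r/\varepsilon)^D$ points of an $\varepsilon$-net.

The first step is a consequence of Birgé's theorem. We include a proof, which uses the selection rule of [5] and a variant of the robust tests of [1, 5].

**Lemma 1.** *There is a universal $K_1\ge1$ such that, under Assumption 1,*

$$\mathbb P\{H^2(\theta,\tau)>K_1(D+y)\}\le e^{-y}\qquad(y\ge0).$$

*Proof.* Let $S$ be a $\sqrt D$-net. For $s,t\in S$, put

$$g_\ell(s,t)=\frac{\sqrt{p_{s,\ell}}+2\sqrt{p_{t,\ell}}}{2\sqrt{p_{s,\ell}}+\sqrt{p_{t,\ell}}},$$

with $0/0=1$. Say that $t$ beats $s$ if $\prod_\ell g_\ell(s,t)(X_\ell)\ge1$. Since $g_\ell(t,s)=1/g_\ell(s,t)$, in every pair at least one point beats the other.

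Fix the true value $\theta$ and a coordinate $\ell$. Let $\alpha,\beta,\gamma$ be the square roots of $p_{s,\ell},p_{t,\ell},p_{\theta,\ell}$. The function $\psi=g_\ell-1=(\beta-\alpha)/(2\alpha+\beta)$ satisfies

$$\alpha^2\psi\le\tfrac13\alpha(\beta-\alpha),\qquad|2\alpha\psi|\le|\beta-\alpha|,\qquad\psi\le1 .$$

Expanding $\gamma^2=\alpha^2+2\alpha(\gamma-\alpha)+(\gamma-\alpha)^2$ and using the Cauchy–Schwarz inequality, we obtain

$$\int\gamma^2\psi\le-\tfrac13h_\ell^2(s,t)+2h_\ell(\theta,s)h_\ell(s,t)+2h_\ell^2(\theta,s)\le-\tfrac16h_\ell^2(s,t)+8h_\ell^2(\theta,s).$$

Choose $s\in S$ with $H^2(\theta,s)\le D$. Markov's inequality gives

$$P_\theta\{t\text{ beats }s\}\le e^{8D-H^2(s,t)/6}.$$

For $u\in S$, let $\Delta(u)=\max\{H(u,t):t\text{ beats }u\}$, and let $\tilde\theta$ minimize $\Delta$. Then $H(s,\tilde\theta)\le\max(\Delta(s),\Delta(\tilde\theta))=\Delta(s)$. By (∗), and because $D\ge1$,

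$$\sum_{t\in S}e^{-H^2(s,t)/12}\le\sum_{k\ge1}\big(8k\,e^{-(k-1)^2/12}\big)^D\le e^{KD}.$$

Summing over the $t$ with $H(s,t)>r$ yields

$$P_\theta\{H(\tilde\theta,\theta)>r+\sqrt D\}\le e^{KD-r^2/12}.$$

Finally, $(\tau,X)$ has the same law as $(\theta,X)$. Hence $\mathbb P\{H(\theta,\tau)>2r+2\sqrt D\}\le2e^{KD-r^2/12}$ for every $r\ge0$, which proves the lemma. ∎

For $1\le b\le\infty$, write $W^{(b)}=\sum_\ell\min(w_\ell,b)$. To treat all $b$ with one estimate, introduce the losses

$$\Lambda_1=\sup_{1\le b\le D}\Big\{W^{(b)}-\frac D2\log b\Big\},\qquad \Lambda_2=\max\Big\{\Lambda_1,\ W-\frac D2\log D\Big\}.$$

Both are at least $W^{(1)}$, and hence at least $H^2$.

**Proposition 2.** *For $i=1,2$, Assumption $i$ implies $\mathbb E\,\Lambda_i(\theta,\tau)\le KD$, whatever the prior.*

*Proof.* Let $\varepsilon\le\sqrt D$ be a scale at which (∗) applies, and let $B_\varepsilon$ be the corresponding set $B$. In Proposition 1 take $r^2=K_1(D+y)$ and $N=(16r/\varepsilon)^D$. Then

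$$\log N\le D\log(\sqrt D/\varepsilon)+D\log16+r^2/2 .$$

With Lemma 1, this gives a universal $K_2$ such that

$$\mathbb P\big\{W(\theta,\tau;L\setminus B_\varepsilon)>D\log(\sqrt D/\varepsilon)+K_2(D+y)\big\}\le5e^{-y}. \tag{7}$$

Let $J=\lfloor\log_4D\rfloor$. For $0\le j\le J$, use the scale $\varepsilon_j=2^{-j}\sqrt D\ge1$, and denote the associated sets by $B_j(t,x)$ and $B_j$. Put

$$Y_j=W(\theta,\tau;L\setminus B_j)-\frac D2\log4^j .$$

If $4^j\le b<4^{j+1}$, then $W^{(b)}(\theta,\tau)\le W(\theta,\tau;L\setminus B_j)+4^{j+1}|B_j|$. Therefore

$$\Lambda_1(\theta,\tau)\le\max_jY_j+4\max_j4^j|B_j| .$$

By (7), $\mathbb P\{\max_jY_j>K_2(D+y)\}\le5(J+1)e^{-y}$. The first term thus has expectation at most $KD$.

For the second term, use (3) and bound a maximum of centered variables by the root of their sum of squares. For every $t$,

$$E_t\max_j4^j|B_j(t,X)|\le16D+\Big(\sum_{j\le J}16^j\cdot16D4^{-j}\Big)^{1/2}\le21D .$$

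This applies to both $(\theta,X)$ and $(\tau,X)$, so the second term has expectation at most $168D$. The assertion for $\Lambda_1$ follows.

Under Assumption 2 we may also take $\varepsilon=e^{-y}$ in (7). By (3), $B_\varepsilon$ is empty except with probability at most $32e^{-2y}$. Hence

$$\mathbb P\Big\{W(\theta,\tau)>\frac D2\log D+Dy+K_2(D+y)\Big\}\le37e^{-y}.$$

Integration in $y$ gives $\mathbb E(W-\frac D2\log D)_+\le KD$, and with it the assertion for $\Lambda_2$. ∎

## 4. The identically distributed case.

When all the $w_\ell$ are equal, deleting half of the coordinates only halves the loss. One can then work with a coarse net.

**Proposition 3.** *Suppose that Assumption 2 holds and that the $n=|L|$ observations are identically distributed under each $P_\theta$. Then $\mathbb E\,W(\theta,\tau)\le KD$, whatever the prior.*

*Proof.* Fix $y\ge0$, and take

$$\varepsilon^2=\min(n,D)\,e^{-2y},\qquad r^2=\min\{n,\ K_1(D+y)\}.$$

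Since $H^2\le n$, Lemma 1 shows that $H(\theta,\tau)\le r$ except with probability at most $e^{-y}$. Moreover,

$$1\le r^2/\varepsilon^2\le K_1(1+y)e^{2y}.$$

With $N=(16r/\varepsilon)^D$, the threshold in Proposition 1 is therefore at most $KD(1+y)$.

By (3), $\mathbb P\{|B|>n/2\}\le64\varepsilon^2/n\le64e^{-2y}$. When $|B|\le n/2$, we have $W(\theta,\tau)\le2W(\theta,\tau;L\setminus B)$. Thus

$$\mathbb P\{W(\theta,\tau)>KD(1+y)\}\le69e^{-y},$$

and it remains to integrate. ∎

## 5. Extension to infinite parameter sets.

We now pass from Bayes risks to maximum risks and remove the finiteness restrictions. The following form of the minimax theorem is classical; see [11, Chapter 2] and [12].

**Lemma 2.** *Let $\Theta$ be a locally compact separable metric space, and let $\{P_\theta\}$ be dominated by a probability measure $\nu$. Let $\Lambda$ be a loss with values in $[0,\infty]$ such that each set $\{t:\Lambda(t,\theta)\le a\}$, $a<\infty$, is compact. Suppose that every prior of finite support admits an estimate of Bayes risk at most $R<\infty$. Then some estimate has risk at most $R$ at every $\theta$.*

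*Proof.* Pass to the one-point compactification $\bar\Theta$, and give the added point infinite loss. Each $\Lambda(\cdot,\theta)$ is then lower semicontinuous. It is therefore the limit of an increasing sequence of continuous functions $\Lambda^n(\cdot,\theta)$.

The Markov kernels $\delta$ with values in $\bar\Theta$ form a convex set. This set is compact for the topology induced by the integrals $\iint f(t)g(x)\,\delta_x(dt)\,\nu(dx)$, with $f$ continuous and $g\in L^1(\nu)$.

Fix $n$ and a finite set $F\subset\Theta$. The vectors of $\Lambda^n$-risks on $F$ form a compact convex subset of $\mathbb R^F$. It meets $(-\infty,R]^F$, since otherwise a separating hyperplane would give a prior with Bayes risk above $R$. By compactness, one kernel works for all $n$ and $F$. By monotone convergence its $\Lambda$-risk is at most $R$. In particular, it almost surely avoids the added point under each $P_\theta$. ∎

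**Theorem 1.** *Let $\Theta$ be finite and $L$ arbitrary.*

(i) *Under Assumption 1, there is an estimate such that $E_\theta\Lambda_1(\hat\theta,\theta)\le KD$ for all $\theta$. For all $\theta$ and all $\varphi\in\mathcal F$, it satisfies*

$$E_\theta\sum_\ell\varphi\big(\min\{w_\ell(\hat\theta,\theta),D\}\big)\le\frac D2I_\varphi(D)+KD .$$

(ii) *Under Assumption 2, there is an estimate such that $E_\theta\Lambda_2(\hat\theta,\theta)\le KD$ for all $\theta$. It satisfies (1). In particular, it satisfies both*

$$E_\theta H^2(\hat\theta,\theta)\le KD\qquad\text{and}\qquad E_\theta W(\hat\theta,\theta)\le\frac D2\log D+KD .$$

(iii) *Under Assumption 2, for finitely many identically distributed observations, there is an estimate such that $E_\theta W(\hat\theta,\theta)\le KD$ for all $\theta$.*

*Statements* (ii) *and* (iii) *also hold for infinite $\Theta$ if $H$ is finite-valued and $(\Theta,H)$ is complete. For arbitrary $\Theta$, all three statements hold for estimates in the generalized sense of transitions used in* [10, Section 5].

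*Proof.* The assumptions are inherited by subsets. If $L$ is finite, Propositions 2 and 3 therefore give the required Bayes bounds for every prior of finite support.

Suppose that $L$ is infinite, and restrict $\Theta$ to the finite support of the prior. Parameters at infinite $H$-distance have mutually singular laws. The data thus identify the class of parameters at finite distance from the true one, and we may assume that $H$ is finite.

Choose a finite $L_0\subset L$ such that $\sum_{\ell\notin L_0}w_\ell(s,t)\le1$ for all pairs $s,t$. Regard the observations outside $L_0$ as a single observation. None of the losses $W^{(b)}$, $b\ge1$, is changed. The merged observation has squared Hellinger distance $1-\prod_{\ell\notin L_0}(1-h_\ell^2)$, which lies between $\frac12\sum_{\ell\notin L_0}h_\ell^2$ and $\sum_{\ell\notin L_0}h_\ell^2$. The new metric therefore lies between $H/2$ and $H$, and satisfies (∗). Hence Proposition 2 still applies.

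For finite $\Theta$, Lemma 2 now gives the bounds for $\Lambda_1$ and $\Lambda_2$, and also (iii).

Suppose next that Assumption 2 holds and that $\Theta$ is complete for a finite-valued $H$. Closed balls are then compact. The family is separable in Hellinger distance, and hence dominated. Each $w_\ell(\cdot,\theta)$ is a continuous map into $[0,\infty]$. Thus $\Lambda_2(\cdot,\theta)$ and $W(\cdot,\theta)$ are lower semicontinuous, and both are at least $H^2(\cdot,\theta)$. Lemma 2 applies again.

For arbitrary $\Theta$, use transitions into the dual of the lattice of all bounded functions on $\Theta$. For these and any nonnegative loss, the minimax risk is attained and equals the supremum of the Bayes risks over priors of finite support [11, Chapter 2].

It remains to pass to $\varphi\in\mathcal F$. There is a probability measure $\mu$ on $[1,\infty]$, determined by the right derivative through $\mu((w,\infty])=\varphi'(w)$, such that

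$$\varphi(w)=\int\min(w,b)\,\mu(db).$$

Concavity gives $\varphi'(w)\le\varphi(w)/w$, and so

$$\int\log\min(b,D)\,\mu(db)=\int_1^D\varphi'(w)\,\frac{dw}w\le I_\varphi(D).$$

By the definitions of $\Lambda_1$ and $\Lambda_2$, for every $b\in[1,\infty]$,

$$W^{(\min(b,D))}\le\Lambda_1+\frac D2\log\min(b,D),\qquad W^{(b)}\le\Lambda_2+\frac D2\log\min(b,D).$$

Integration against $\mu$ completes the proof. ∎

**Note 1.** The completion of a finite-valued $(\Theta,H)$ consists of product measures and satisfies the covering bounds used above. Completeness can therefore be obtained by letting the estimate take values in the completion.

**Note 2.** The cap in (i) cannot simply be deleted. Let $\Theta=\{0,1\}\times\{1,\dots,m\}$ and $\eta=125^{-2}$, and take a single observation. Under $(i,a)$, it equals $i$ with probability $1-\eta$. Otherwise it is a uniform cell of an $m\times m$ array, drawn from row $a$ if $i=0$ and from column $a$ if $i=1$.

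Each half of $\Theta$ has diameter $1/125$, so the covering condition holds with $D=1$ for all $d\ge1/125$. Between the two halves, $W=\log(m/\eta)$. Under the uniform prior, an observed cell leaves the two halves equally likely. The Bayes risk for $W_\varphi$ is thus at least $\frac\eta2\varphi(\log(m/\eta))$. It is unbounded in $m$ whenever $\varphi$ is unbounded.

## 6. A least favorable experiment.

The lower bounds use one kind of observation. Let $T$ be a finite set and $0<q<1$. Let $Q$ be the law of a random subset $V\subset T$ that contains each element independently with probability $q$. A *$q$-list for $a\in T$* is a subset drawn from $Q$ conditionally on containing $a$. Its density with respect to $Q$ is $z_a=q^{-1}\mathbf 1\{a\in V\}$. For $a\ne a'$,

$$E_Q\sqrt{z_az_{a'}}=q,\qquad E_Qz_az_{a'}=1,\qquad E_Qz_a^2=1/q. \tag{8}$$

**Theorem 2.** *For every $D\ge1$ there is a product experiment, with finite $\Theta$ and $L$, that satisfies Assumption 2 and has all $w_\ell\le D$, and in which every estimate satisfies*

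$$\max_\theta E_\theta W_\varphi(\hat\theta,\theta)\ge\frac D2I_\varphi(D)-KD\qquad\text{for all }\varphi\in\mathcal F .$$

*Proof.* Since $I_\varphi(D)\le\log D$, we may assume that $D$ exceeds a large universal constant. Let

$$m=\lfloor2^D\rfloor,\qquad\lambda=\log(m/D).$$

Then $D\log2-\log(2D)\le\lambda\le D$, and $4\lambda\ge D$. Choose the integer $J$ with $2\le4^{1-J}\lambda<8$. For $1\le j\le J$, set

$$n_j=4^{J-j},\qquad u_j=\lambda/n_j,\qquad q_j=2e^{-u_j}.$$

Thus $2\le u_1<8$, $u_{j+1}=4u_j$ and $u_J=\lambda$. Also $q_j<1/2$, whence $q_j(1-q_j)\ge e^{-u_j}$.

Take $\Theta=\{1,\dots,m\}^J$. At each level $j$, observe $n_j$ $q_j$-lists and $n_j$ $(1-q_j)$-lists for the prefix $(\theta_1,\dots,\theta_j)\in\{1,\dots,m\}^j$. All these lists are independent. By (8), each $w_\ell$ takes only the values $0$, $u_j-\log2$ or $-\log(1-q_j)$, and so is at most $D$.

We first check the dimension. For two different prefixes, a $q_j$-list and a $(1-q_j)$-list together contribute exactly 1 to $H^2$. If $s$ and $t$ first differ at digit $i$, then

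$$H^2(s,t)=d_i^2:=\sum_{j\ge i}n_j .$$

With $d_{J+1}=0$, we have $d_{i+1}\le d_i/2$. A set whose first nonconstant digit is the $i$-th has diameter $d_i$. Splitting it according to that digit gives at most $m$ sets of diameter at most $d_i/2$. Assumption 2 follows.

We next show that the first digit cannot be recovered. Let $\mathbf Q$ be the product of the reference laws, and put $Z_t=dP_t/d\mathbf Q$. If the longest common prefix of $s$ and $t$ has length $i$, then (8) gives

$$E_{\mathbf Q}Z_sZ_t=\prod_{j\le i}\big(q_j(1-q_j)\big)^{-n_j}\le(m/D)^i .$$

Let $\bar Z_a$ be the average of $Z_t$ over $\{t:t_1=a\}$. Two independent uniform points of this set share their first $i$ digits with probability $m^{1-i}$. Therefore

$$E_{\mathbf Q}\bar Z_a^2\le\sum_{i\ge1}m^{1-i}(m/D)^i=\frac m{D-1}.$$

Under the uniform prior, every estimate thus satisfies

$$\mathbb P\{\hat\theta_1=\theta_1\}\le\frac1mE_{\mathbf Q}\max_a\bar Z_a\le\frac1m\Big(\sum_aE_{\mathbf Q}\bar Z_a^2\Big)^{1/2}\le(D-1)^{-1/2}. \tag{9}$$

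Finally, suppose that $s_1\ne t_1$. The function $\varphi$ is 1-Lipschitz, and $\sum_jn_j\le\frac23\lambda$. Hence

$$W_\varphi(s,t)\ge\sum_jn_j\,\varphi(u_j-\log2)\ge\lambda\sum_j\frac{\varphi(u_j)}{u_j}-\lambda .$$

The ratio $\varphi(w)/w$ is nonincreasing and at most 1. Consequently

$$\sum_j\frac{\varphi(u_j)}{u_j}\ge\frac1{\log4}\int_{u_1}^{4\lambda}\frac{\varphi(w)}{w^2}\,dw\ge\frac{I_\varphi(D)-\log8}{\log4}.$$

Since $\lambda/\log4\ge D/2-\log(2D)$ and $I_\varphi(D)\le\log D$, we obtain

$$W_\varphi(s,t)\ge\frac D2I_\varphi(D)-KD .$$

Combine this with (9), noting that $D(D-1)^{-1/2}\log D\le KD$. The stated bound follows for the Bayes risk, and hence for the maximum risk. ∎

**Corollary.** *Let $R_\varphi(D)$ be the supremum of the minimax $W_\varphi$-risks over product experiments with finite $\Theta$ that satisfy Assumption 2. Then*

$$\Big|R_\varphi(D)-\frac D2\int_1^D\frac{\varphi(w)}{w^2}\,dw\Big|\le KD\qquad(D\ge1,\ \varphi\in\mathcal F).$$

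*In particular, $R_\varphi(D)=O(D)$ if and only if $\int_1^\infty\varphi(w)w^{-2}dw<\infty$. For the loss $W^{(b)}$, the worst minimax risk is $\frac D2\log\min(b,D)+O(D)$, uniformly in $b\in[1,\infty]$.*

## 7. Supplementary remarks on dependent observations.

The loss $W(s,t)=-\log\int\sqrt{dP_sdP_t}$ makes sense in any experiment. Entropy methods without a product structure go back to [8, 9]. The posterior argument gives the precise dependence on the dimension. In this section $\{P_\theta\}$ is an arbitrary family, and $h$ is the Hellinger distance between the full laws. Since $\sqrt W$ need not be a metric, we state the dimension condition for balls.

**Assumption 3.** *For all $\theta$ and all $0<\varepsilon\le r$, the set $\{t:W(\theta,t)\le r^2\}$ is covered by at most $(4r/\varepsilon)^D$ sets of $h$-diameter at most $\varepsilon$.*

For product experiments this follows from Assumption 2, because $h^2\le H^2\le W$. It also holds whenever each ball $\{t:W(\theta,t)\le4r^2\}$ is covered by $2^D$ balls $\{t:W(s,t)\le r^2\}$. It therefore covers a dimension measured by the balls of $W$ itself.

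**Theorem 3.** *Suppose that Assumption 3 holds and that $\Theta$ is finite, or complete and separable for $h$. Then there is an estimate such that, for all $\theta$,*

$$E_\theta W(\hat\theta,\theta)\le\frac D2\log\big(D\log(eD)\big)+KD .$$

*For every $D\ge1$, some finite experiment satisfying Assumption 3 has minimax risk at least $\frac D2\log(D\log(eD))-KD$.*

*Proof.* The balls of $W$ are compact, and each is a neighborhood of its center. By Lemma 2 it suffices to bound $\mathbb E\,W(\theta,\tau)$ for finite $\Theta$.

Let $\varepsilon\le1/4$. Take an $\varepsilon$-net $S$ for $h$, with nearest-point map $c$. We claim that $c$ takes at most $(48r/\varepsilon)^D$ values on a set $\{t:W(s,t)\le r^2\}$ with $r\ge\varepsilon$.

To see this, cover that set as in Assumption 3 and choose a point $t_i$ in each piece. Every value $u$ of $c$ on the piece satisfies $h(t_i,u)\le2\varepsilon\le1/2$. Hence $W(t_i,u)\le\frac43h^2(t_i,u)\le9\varepsilon^2$. By Assumption 3, at most $12^D$ points of $S$ satisfy this last inequality. The claim follows.

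Let $\pi_u$ be the prior conditioned on $\{c=u\}$, and let $\bar p_u=\sum_t\pi_u(t)p_t$. By convexity of $h^2$, the density $\bar p_{c(t)}$ is within Hellinger distance $2\varepsilon$ of $p_t$. By (2),

$$\mathbb P\{p_\tau(X)>4\bar p_{c(\tau)}(X)\}\le32\varepsilon^2 .$$

Wherever $p_t(x)\le4\bar p_{c(t)}(x)$, we have $\pi(t\mid x)\le4\pi_{c(t)}(t)$. Symmetrizing as in (4) and using (2), we find, for $z\ge D$,

$$
\begin{aligned}
\mathbb P\{W(\theta,\tau)>z\}&\le64\varepsilon^2+8\max_s\sum_{t:\,W(s,t)>z}\pi_{c(t)}(t)\,e^{-W(s,t)}\\
&\le64\varepsilon^2+8\,(48/\varepsilon)^D\sum_{k\ge0}(z+k+1)^{D/2}e^{-z-k}\\
&\le64\varepsilon^2+40\,(48/\varepsilon)^Dz^{D/2}e^{-z}.
\end{aligned}
$$

The second line applies the claim to the shells $z+k<W\le z+k+1$. The third uses $(z+k+1)^{D/2}\le z^{D/2}e^{(k+1)/2}$.

Put $T=D\log(eD)$ and $z_0=\frac D2\log T$, so that $0\le z_0\le T$. For $v\ge16$, take $z=z_0+Dv$ and $\varepsilon=e^{-v/4}$. Then $z\le T(1+v)$, and therefore $z^{D/2}e^{-z}\le e^{-Dv/2}$. Since $48e^{-v/4}<1$,

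$$\mathbb P\{W(\theta,\tau)>z_0+Dv\}\le64e^{-v/2}+40\,(48e^{-v/4})^D\le Ke^{-v/4}.$$

Integration proves the upper bound.

For the lower bound we may again take $D$ large. Let $\Theta$ have $m=\lfloor(D\log D)^{D/2}\rfloor$ points, and observe one $q$-list for $\theta$, with $q=D/m$. Distinct points satisfy $W=\log(m/D)\ge(D\log D)/16$.

Assumption 3 is trivial if $\varepsilon\ge1$ or if the ball is a single point. In the remaining case,

$$(4r/\varepsilon)^D\ge(D\log D)^{D/2}\ge m,$$

so singletons provide the cover.

All the densities are at most $1/q$. Under the uniform prior, every estimate therefore equals $\theta$ with probability at most $1/(mq)=1/D$. The minimax risk is at least

$$(1-1/D)\log(m/D)\ge\frac D2\log\big(D\log(eD)\big)-KD . \qquad ∎$$

**Note 3.** Our results concern correctly specified models and $\Theta$-valued estimates. We claim no analogue of the robustness bounds known for $H^2$ [1, 2, 5, 7].
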